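\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm{T}}}
\newcommand{\thr}{\theta^{\textup{r}}}
\newcommand{\thx}{\theta^{\textup{m}}}
\newcommand{\Thx}{\Theta^{\textup{m}}}
\newcommand{\taub}{\tau^{\textup{b}}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Misspecified linear decision rules with mixed regressors:\\
a sharp threshold for exact recovery under smoothness}
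\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth estimating equations, conditioning on covariates changes the estimand and the asymptotic variance but not the rate of convergence, and the usual robust inference remains conservative. We show that both conclusions can fail for linear decision rules, the targets of maximum score estimation and empirical welfare maximization. The mixed-design estimand is the best rule for $N$ units with given covariates, and outcomes are observed for a random subset of $n\ge N^{1/2}$ units. We assume i.i.d.\ units, fixed dimension, bounded outcomes, a quadratic maximum of the population criterion, smoothness of order $s\ge1$ in one covariate, and mild regularity in the others. We also assume that the rule is misspecified: along the optimal boundary, the conditional effect is nondegenerate and has a H\"older continuous distribution function. Then all $N$ optimal decisions can be recovered with probability tending to one, uniformly over the model, if and only if $n/N^{(2s+1)/(3s)}\to\infty$. When this ratio is bounded, every procedure makes at least a constant times $N^{2/3}$ wrong decisions, with non-vanishing probability under some law in the model. Misspecification is essential: for correctly specified rules, uniform exact recovery is impossible even if $n=N$. The main tool is a theorem that the conditional criterion has a square-root cusp at its maximum, up to logarithmic factors. We also give an example in which the usual cube-root confidence interval has conditional coverage arbitrarily close to zero, on a set of designs with non-vanishing probability.
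\end{abstract}

\section{Introduction to conditional inference with misspecified decision rules}\label{sec:intro}

When a model is wrong, its parameter is a best approximation, and the best approximation depends on the covariate distribution. The classical theory averages over the population distribution \citep{Huber1967,White1982}. \citet{AIZ2014} average over the covariates in the sample. \citet{GaoDing2026} develop the theory for mixed designs, in which the covariates are fixed and the treatment is randomized. For smooth estimating equations, the conclusions are reassuring. One estimator serves all the estimands at the root-$n$ rate, and the interval built for the random design is conditionally conservative under the mixed design.

\citet{GaoDing2026} leave nonsmooth criteria open and name quantile regression as an example. We study criteria that are not even continuous. They arise whenever the fitted model is used to make a binary decision, as in maximum score estimation \citep{Manski1975} and the choice of whom to treat \citep{KitagawaTetenov2018,AtheyWager2021}. Misspecification is often deliberate here, because a rule must be simple or must ignore certain covariates. Under random design, the empirical maximizer converges at the cube-root rate \citep{KimPollard1990}. With $s$ derivatives, smoothing improves the rate to $n^{-s/(2s+1)}$, and this rate is optimal \citep{Horowitz1992,Horowitz1993}. We ask how well one can learn the best rule for the units at hand.

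Our first result is that, under smoothness and misspecification, this rule can be learned \emph{exactly}. Suppose that we know the covariates of $N$ units and run an experiment on $n$ of them, chosen at random. Under Assumptions \ref{asu:regular} and \ref{asu:misspec} below, if
\begin{equation}\label{eq:threshold}
n/n^*\to\infty,\qquad\text{where } n^*=N^{(2s+1)/(3s)}=N^{2/3+1/(3s)},
\end{equation}
then an explicit estimator assigns every one of the $N$ units as the best rule does, with probability tending to one. For any $s>1$, the experiment can cover a vanishing fraction of the units. The threshold does not depend on the number of covariates, which we hold fixed. Known super-fast rates in classification come from margin conditions that keep the regression function away from the decision level \citep{AudibertTsybakov2007}. We impose no such condition, and the conditional effect may pass smoothly through zero.

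Our second result is that \eqref{eq:threshold} is necessary, with no logarithmic gap. For $s>1$, the minimax number of wrong decisions has order $Nn^{-s/(2s+1)}$ until it reaches $N^{2/3}$, and it then drops to zero. The drop requires both conditioning and misspecification. It occurs neither for the random-design estimand nor for correctly specified rules. We also show by example that cube-root intervals are not conditionally conservative.

Our third result explains the drop. The population criterion has a quadratic maximum, but under misspecification the conditional criterion has a cusp: moving the boundary across about $k$ units costs about $k^{1/2}$ or more. We prove this at all scales above a power of $\log N$. The closest earlier result that we know is in \citet{Groeneboom1989}, where the maximizer of a one-dimensional Brownian motion minus a parabola is shown to move only by jumps under a linear tilt. Exact recovery requires a statement in several dimensions, for the empirical process itself, and at scales that its weak limit does not see.

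Table \ref{tab:overview} collects the results. Section \ref{sec:design} defines the estimands. Section \ref{sec:cusp} describes the conditional criterion near its maximum. Section \ref{sec:recovery} gives the estimator and the matching lower bounds, and Section \ref{sec:discussion} discusses their scope. All proofs are in the Supplementary Material.

\begin{table}[ht]
\centering
\caption{Minimax errors under Assumption \ref{asu:regular}, for $s>1$ and $N^{1/2}\le n\le N$}\label{tab:overview}
\begin{tabular}{lllll}
\toprule
Design & Rule & Experiment & Error & Theorem\\
\midrule
Random & misspecified & any $n$ & coefficient error $\gtrsim\eps_n$ & \ref{thm:lower}(c)\\
Mixed & correct & any $n$ & $\gtrsim N\eps_n$ wrong decisions & \ref{thm:lower}(b)\\
Mixed & misspecified & $n=O(n^*)$ & $\asymp N\eps_n$ wrong decisions & \ref{thm:upper}(a), \ref{thm:lower}(a)\\
Mixed & misspecified & $n/n^*\to\infty$ & no wrong decision & \ref{thm:upper}(c)\\
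\bottomrule
\end{tabular}

\smallskip
{\footnotesize\emph{Notes:} $\eps_n=n^{-s/(2s+1)}$. ``Misspecified'' refers to Assumption \ref{asu:misspec}.}
\end{table}

\paragraph{Notation}
We write $\|\cdot\|$ for Euclidean length and $1(\cdot)$ for indicators. For $s\ge1$ and $k=\lceil s\rceil-1$, the $C^s$ norm of a function on an interval is the largest of the supremum norms of its derivatives of orders $0,\ldots,k$ and the $(s-k)$-H\"older constant of its $k$th derivative. Limits are taken as $N\to\infty$ with $N^{1/2}\le n\le N$. The quantities $p,q,s,a,C_0$ introduced below are fixed. Positive constants $c$ and $C$ may depend on them and may change from line to line. All probability bounds, including those written with $O_\PP$ or ``with probability tending to one,'' are uniform over the laws that satisfy the stated assumptions. Set
\[
\eps_n=n^{-s/(2s+1)},\qquad r_N=(\log N)^5/N .
\]
Condition \eqref{eq:threshold} is equivalent to $N^{1/3}\eps_n\to0$.

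\section{Linear decision rules under random and mixed designs}\label{sec:design}

Let $(g_i,w_i)$, $i=1,\ldots,N$, be independent and identically distributed (i.i.d.). The covariates are $w_i=(v_i,u_i)\in\R\times\R^q$. The first $p\ge1$ coordinates of $u_i$ form the vector $x_i$, which may include a constant. The remaining coordinates, if any, are available to the analyst but are not used by the rule. The rules are
\[
d_\theta(w)=1(v\ge x^\T\theta),\qquad \theta\in\Theta=\{\theta\in\R^p:\|\theta\|\le1\}.
\]
The score $g_i$ measures the gain from the decision $1$ over the decision $0$, and $\tau(w)=\E(g_i\mid w_i=w)$ is the conditional effect. We observe $W=(w_1,\ldots,w_N)$ and $g_1,\ldots,g_n$. Because the units are i.i.d., this amounts to observing the scores of a simple random sample. The case $n=N$ is the sampling scheme of \citet{GaoDing2026}.

In a randomized experiment with treatment $Z_i$, known treatment probability $\pi$ and bounded outcome $y_i$, take $g_i$ proportional to $Z_iy_i/\pi-(1-Z_i)y_i/(1-\pi)$. Then $\tau$ is proportional to the conditional average treatment effect. In maximum score estimation with a binary outcome, take $g_i=2y_i-1$. There is then no randomized regressor, and the mixed design reduces to the fixed design.

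\subsection{Random design}

The random-design estimand $\thr$ maximizes $Q(\theta)=\E\{\tau(w_i)d_\theta(w_i)\}$ over $\Theta$. Let $\mathcal U$ be the support of $u_i$, and fix $s\ge1$, $a\in(0,1]$ and $C_0\ge1$.

\begin{assumption}\label{asu:regular}
We have $|g_i|\le1$ and $\|x_i\|\le1$, and the following conditions hold.
\begin{enumerate}[(a)]
\item For each $u\in\mathcal U$, the conditional law of $v_i$ has a density $f(\cdot\mid u)\ge1/C_0$ on $[-2,2]$. On this interval, $f(\cdot\mid u)$ and $\tau(\cdot,u)$ have $C^s$ norms at most $C_0$.
\item For $u,u'\in\mathcal U$, $|v|\le2$ and $b\in(0,1]$, we have $|\tau(v,u)-\tau(v,u')|\le C_0\|u-u'\|^a$ and $\PP(\|u_i-u\|\le b)\ge b^q/C_0$.
\item $\|\thr\|\le1/2$, and $Q(\thr)-Q(\theta)\ge\|\theta-\thr\|^2/C_0$ for all $\theta\in\Theta$.
\end{enumerate}
\end{assumption}

Parts (a) and (c) are of the kind used in the theory of smoothed maximum score estimation. Part (b) serves only to estimate $\tau$ at some polynomial rate, however slow. It allows discrete covariates.

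Define the effect on the optimal boundary by
\[
\taub_i=\tau(x_i^\T\thr,u_i).
\]
We call the rule correctly specified if $d_{\thr}(w_i)=1\{\tau(w_i)\ge0\}$ almost surely. By continuity, $\taub_i=0$ in that case. In general, the first-order condition says only that $\E\{x_i\taub_if(x_i^\T\thr\mid u_i)\}=0$, so that gains and losses along the boundary cancel on average.

\begin{assumption}\label{asu:misspec}
\begin{enumerate}[(a)]
\item The smallest eigenvalue of $\E\{(\taub_i)^2x_ix_i^\T\}$ is at least $1/C_0$.
\item $\PP(\taub_i\in I)\le C_0|I|^a$ for every interval $I$, where $|I|$ is its length.
\end{enumerate}
\end{assumption}

Assumption \ref{asu:misspec} covers two common kinds of misspecification. The rule may ignore a continuous effect modifier, as in Proposition \ref{prop:failure}. Or the set $\{\tau=0\}$ may not be a hyperplane, as in the laws used to prove Theorem \ref{thm:lower}(a).

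\subsection{Mixed design}

We now condition on $W$, leaving the treatments and outcomes random. Following \citet{AIZ2014} and \citet{GaoDing2026}, define the estimand through the conditional criterion:
\begin{equation}\label{eq:M}
M(\theta)=\sum_{i=1}^N\tau(w_i)d_\theta(w_i),\qquad \Thx=\operatorname*{arg\,max}_{\theta\in\Theta}M(\theta).
\end{equation}
The function $M$ takes finitely many values, so $\Thx$ is not empty. In an experiment, each $\thx\in\Thx$ maximizes the total conditional expected outcome of the $N$ units among all rules in the class. This interpretation does not require correct specification. For a vector of decisions $\hat d\in\{0,1\}^N$, the number of wrong decisions is
\[
\Err(\hat d)=\min_{\thx\in\Thx}\sum_{i=1}^N1\{\hat d_i\ne d_{\thx}(w_i)\}.
\]

Suppose for the moment that $n=N$, and let $\hat\theta$ be a maximizer of $\sum_ig_id_\theta(w_i)$. For a scalar threshold, the cube-root limit law gives random-design intervals of the form $\hat\theta\pm zN^{-1/3}$; see \citet{KimPollard1990} and, for a feasible bootstrap, \citet{CJN2020}. The analogy with smooth estimating equations suggests that they are conditionally conservative for $\thx$. They are not.

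\begin{proposition}\label{prop:failure}
Let $n=N$, $x_i=1$ and $u_i=(1,u_{i2})$. Let $g_i=(v_i+u_{i2})/8+\xi_i/2$, where $v_i$, $u_{i2}$ and $\xi_i$ are independent and uniform on $[-2,2]$, $[-1,1]$ and $\{-1,1\}$, respectively. Assumptions \ref{asu:regular} and \ref{asu:misspec} hold for large $C_0$. For every $z>0$ and $\zeta>0$,
\[
\liminf_{N\to\infty}\ \PP\Big[\PP\big\{[\hat\theta-zN^{-1/3},\hat\theta+zN^{-1/3}]\text{ meets }\Thx\mid W\big\}\le\zeta\Big]>0 .
\]
\end{proposition}

Thus no fixed critical value restores conditional validity. Proposition \ref{prop:failure} also shows that the distance from $\hat\theta$ to $\Thx$ is not $o_\PP(N^{-1/3})$. We will see that this reflects the choice of estimator and not the difficulty of the estimand.

\section{The mixed-design criterion near its maximum}\label{sec:cusp}

Moving $\theta$ by a distance $r$ reassigns about $Nr$ units. Under misspecification, their effects are of order one and have both signs, so $M$ fluctuates by about $(Nr)^{1/2}$. This alone does not prevent near ties with the maximum. Theorem \ref{thm:cusp} rules them out, in all directions and at all scales above $r_N$. Define
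\[
\Psi_N(r)=Nr^2+\frac{(Nr)^{1/2}}{\log^2(3+N^{-1/3}/r)} .
\]

\begin{theorem}\label{thm:cusp}
Suppose that Assumptions \ref{asu:regular} and \ref{asu:misspec}(a) hold. For every $\zeta>0$ there is $c_\zeta>0$ such that, for all large $N$, with probability at least $1-\zeta$,
\[
M(\thx)-M(\theta)\ge c_\zeta\Psi_N(\|\theta-\thx\|)
\]
for all $\thx\in\Thx$ and all $\theta\in\Theta$ with $\|\theta-\thx\|\ge r_N$.
\end{theorem}

For large $N$ and $r\ge r_N$,
\begin{equation}\label{eq:Psi}
\Psi_N(r)\ge(Nr)^{1/2}/\log^2N\qquad\text{and}\qquad\Psi_N(r)\ge cNr(r+N^{-1/3}).
\end{equation}
The second inequality holds because $t^{1/2}\ge c\log^2(3+t)$ for $t\ge1$. Theorem \ref{thm:cusp} therefore gives two kinds of stability. The maximizer moves by less than $r_N$ under a rough perturbation with increments $o\{(Nr)^{1/2}/\log^2N\}$. It also moves by less than $r_N$ under a smooth perturbation with slope $o(N^{2/3})$. A quadratic maximum has neither property.

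Below the scale $r_N$, only a polylogarithmic number of assignments compete. The next theorem separates them.

\begin{theorem}\label{thm:isolation}
Suppose that Assumptions \ref{asu:regular} and \ref{asu:misspec} hold, and fix $\kappa>0$. With probability tending to one, all $\theta\in\Theta$ with $M(\theta)\ge\max_\Theta M-N^{-\kappa}$ give the same decisions $d_\theta(w_1),\ldots,d_\theta(w_N)$.
\end{theorem}

To prove Theorem \ref{thm:cusp}, we tilt the covariate distribution in a thin slab so as to favor one small group of rules over all distant rivals. The tilt is too small to change probabilities much, yet it passes through many disjoint versions of the event of a near tie. Obtaining anti-concentration from a coupling with a nearby law is an idea of \citet{Chatterjee2019}, among others. Here the bound must be proportional to the probability that the group wins, so that it can be summed over all possible locations of the maximum. Theorem \ref{thm:isolation} adapts the leave-one-out argument behind the isolation lemma \citep{MVV1987,BeierVocking2006}. That lemma concerns independent weights on a fixed set system, whereas $W$ determines both our weights and our sets.

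\section{Exact recovery of the mixed-design rule}\label{sec:recovery}

\subsection{Smoothing only the residuals}

The empirical criterion is rough for two reasons: the placement of the covariates and the noise in the scores. The first is part of the estimand and must be kept. The second must be removed. We therefore apply the indicator to fitted values and a smoothed indicator to residuals.

The fitted values come from the first $m=\lceil n^{1/2}\rceil$ units. Let $K_0$ be an infinitely differentiable probability density supported in $[-1,1]$, and let $b=n^{-1/\{8(s+q+3)\}}$. With $0/0=0$, set
\begin{equation}\label{eq:pilot}
\hat\tau(v,u)=\frac{\sum_{i\le m}g_iK_0\{(v-v_i)/b\}1(\|u_i-u\|\le b)}{\sum_{i\le m}K_0\{(v-v_i)/b\}1(\|u_i-u\|\le b)} .
\end{equation}
Let $K$ be infinitely differentiable and supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,\mathrm dt=0$ for all integers $1\le j<s$. Put $h=n^{-1/(2s+1)}$ and
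\[
d_{\theta,h}(w)=\int_{-\infty}^{(v-x^\T\theta)/h}K(t)\,\mathrm dt .
\]
Our criterion is
\begin{equation}\label{eq:Mtilde}
\tilde M(\theta)=\sum_{i=1}^N\hat\tau(w_i)d_\theta(w_i)+\frac{N}{n-m}\sum_{i=m+1}^n\{g_i-\hat\tau(w_i)\}d_{\theta,h}(w_i).
\end{equation}
Let $\tilde\theta\in\Theta$ satisfy $\tilde M(\tilde\theta)\ge\sup_\Theta\tilde M-1/N$, and let $\tilde d_i=d_{\tilde\theta}(w_i)$.

The form of \eqref{eq:Mtilde} is that of the difference estimator in survey sampling \citep{CSW1976}. The smoothed indicator is due to \citet{Horowitz1992}, and \citet{WuWang2021} use it for treatment rules. What matters here is that the two sums use different indicators. If $n=N$ and the same indicator is used in both, the fitted values essentially cancel, and we return to the unsmoothed or the smoothed empirical criterion.

\begin{theorem}\label{thm:upper}
Let $s>1$ and $N^{1/2}\le n\le N$. Suppose that Assumptions \ref{asu:regular} and \ref{asu:misspec}(a) hold.
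\begin{enumerate}[(a)]
\item $\Err(\tilde d)=O_\PP(N\eps_n)$.
\item If $n/n^*\to\infty$, then with probability tending to one,
\[
\sup_{\thx\in\Thx}\|\tilde\theta-\thx\|\le(\log N)^5/N\qquad\text{and}\qquad\Err(\tilde d)\le C(\log N)^5 .
\]
\item If $n/n^*\to\infty$ and Assumption \ref{asu:misspec}(b) also holds, then
\[
\PP\big\{\tilde d_i=d_{\thx}(w_i)\text{ for all }i=1,\ldots,N\text{ and all }\thx\in\Thx\big\}\to1 .
\]
\end{enumerate}
\end{theorem}

By Markov's inequality, the conditional probability of the event in (c), given $W$, tends to one in probability. Thus the single assignment $\tilde d$ is an asymptotically valid conditional confidence set at every level. The pilot estimator \eqref{eq:pilot} converges very slowly when $q$ is large. This does not affect the threshold, because the second sum in \eqref{eq:Mtilde} corrects its systematic error by smoothing in only one direction.

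\subsection{Lower bounds}

Let $\mathcal P$ be the set of laws that satisfy Assumptions \ref{asu:regular} and \ref{asu:misspec}. Let $\mathcal P_0$ be the set of laws that satisfy Assumption \ref{asu:regular} and under which the rule is correctly specified. The infima below are over all, possibly randomized, functions of $(W,g_1,\ldots,g_n)$.

\begin{theorem}\label{thm:lower}
Let $s\ge1$ and $N^{1/2}\le n\le N$, and let $C_0$ exceed a constant that depends only on $p$ and $s$. Fix $\bar C>0$. There is $c>0$ such that the following hold for all large $N$.
\begin{enumerate}[(a)]
\item If $n\le\bar Cn^*$, then $\inf_{\hat d}\sup_{\mathcal P}\PP\{\Err(\hat d)\ge cN\eps_n\}\ge c$.
\item For every $n$, $\inf_{\hat d}\sup_{\mathcal P_0}\PP\{\Err(\hat d)\ge cN\eps_n\}\ge c$.
\item For every $n$, $\inf_{\check\theta}\sup_{\mathcal P}\PP(\|\check\theta-\thr\|\ge c\eps_n)\ge c$.
\end{enumerate}
\end{theorem}

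In (a), $N\eps_n$ is at least a constant times $N^{2/3}$. In (b), it exceeds $N^{1/2}$ even when all outcomes are observed. Part (c) is the bound of \citet{Horowitz1993} in our model, and we include it for comparison. The proof uses scores in $\{-1,1\}$, so the bounds apply to maximum score estimation. They apply to experiments as well: take $\pi=1/2$ and potential outcomes $Y_i(1)=g_i$ and $Y_i(0)=-g_i$.

Theorems \ref{thm:upper}(c) and \ref{thm:lower}(a) together give the threshold.

\begin{corollary}\label{cor:threshold}
Under the conditions of Theorem \ref{thm:lower}, there are procedures $\hat d$ with $\inf_{\mathcal P}\PP\{\Err(\hat d)=0\}\to1$ if and only if $n/N^{(2s+1)/(3s)}\to\infty$. In particular, when $n=N$, such procedures exist if and only if $s>1$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

For smooth estimating equations, misspecification separates the random and mixed designs by a term in the variance. For linear decision rules, it can separate a nonparametric rate from exact recovery. The source is the same in both cases: the conditional mean of the score is nonzero and varies with the covariates. With a discontinuous criterion, that variation produces a cusp, which holds the maximizer in place. Under correct specification, the units near the boundary have effects near zero, and it is hard to tell on which side they belong. Our loss counts decisions and does not weight them by their effects, so the comparison does not say that a misspecified class yields higher welfare.

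The results have limits. The covariates are drawn i.i.d.\ and then held fixed, so the guarantee concerns most designs and not every design. The dimension is fixed, and the bandwidths use the smoothness index. The theory is asymptotic, and we have not studied the sample sizes at which exact recovery becomes likely. Maximizing \eqref{eq:Mtilde} is a nonconvex problem, as is maximum score estimation. Finally, the threshold concerns experiments on a random sample. Sampling more heavily near the boundary might lower it, and we leave that design question open.

\newpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}\Large\bfseries Supplementary Material\end{center}

Section \ref{sec:S1} collects empirical process bounds. Sections \ref{sec:S2} and \ref{sec:S3} prove the results in Sections \ref{sec:cusp} and \ref{sec:recovery}. Section \ref{sec:S4} proves Proposition \ref{prop:failure}.

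\paragraph{Notation}
We write $P$ for the law of one unit and $P\phi$ for the integral of $\phi$. Let $B(\theta,r)$ be the closed ball with center $\theta$ and radius $r$. Define the slab
\[
H(\theta,r)=\{w:|v-x^\T\theta|\le r\}.
\]
For $\theta\in\Theta$, it has probability at most $2C_0r$. If $\|\theta'-\theta\|\le r$, then $d_\theta$ and $d_{\theta'}$ agree outside $H(\theta,r)$. The class $\{d_\theta\}$ has Vapnik--Chervonenkis (VC) dimension at most $p$.

\section{Empirical process bounds}\label{sec:S1}

We use the following consequence of the inequality of \citet{Talagrand1996}; see \citet[Section 2]{GineGuillou2001}.

\begin{lemma}\label{lem:VC}
Let $\mathcal F$ be a suitably measurable class of functions with $|\phi|\le U$ and $P\phi^2\le\sigma^2$ for all $\phi\in\mathcal F$. Suppose that, for every $t\in(0,1)$ and every probability measure, $\mathcal F$ can be covered by $(N/t)^V$ balls of $L_2$ radius $Ut$. Then for $N'\le N$ i.i.d.\ observations $o_i$ and every $A>0$, with probability at least $1-N^{-A}$,
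\[
\sup_{\phi\in\mathcal F}\Big|\sum_{i\le N'}\{\phi(o_i)-P\phi\}\Big|\le C_{A,V}\{\sigma(N'\log N)^{1/2}+U\log N\}.
\]
\end{lemma}

Each class to which we apply Lemma \ref{lem:VC} is of one of two kinds. It is either built from a bounded number of VC classes of sets and fixed bounded functions, or it is Lipschitz in $\theta$ with a constant polynomial in $N$. The covering condition holds in both cases.

\begin{lemma}\label{lem:local}
Suppose that Assumption \ref{asu:regular} holds.
\begin{enumerate}[(a)]
\item Fix $N'\le N$. With probability tending to one, every slab $H(\theta,r)$ with $\theta\in\Theta$ and $r>0$ contains at most $C(N'r+\log N)$ of $w_1,\ldots,w_{N'}$.
\item For $T\ge1$, with probability at least $1-CT^{-3/2}$,
\[
M(\thr)-M(\theta)\ge\frac{N\|\theta-\thr\|^2}{2C_0}\quad\text{for all $\theta\in\Theta$ with }\|\theta-\thr\|\ge\frac{TN^{-1/3}}2 .
\]
On this event, $\Thx\subset B(\thr,TN^{-1/3}/2)$.
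\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma \ref{lem:VC} to the indicators of the slabs at each dyadic $r\in[1/N,1]$, and use monotonicity in $r$.

Part (b) is the peeling argument of \citet{KimPollard1990}. The functions $\tau(d_\theta-d_{\thr})$ with $\|\theta-\thr\|\le2\rho$ have the indicator of $H(\thr,2\rho)$ as an envelope. By \citet[Theorem 2.14.1]{vdVW1996}, the expected supremum of their centered sums is at most $C(N\rho)^{1/2}$. By Assumption \ref{asu:regular}(c) and Markov's inequality, the claim fails somewhere on the shell $\rho\le\|\theta-\thr\|\le2\rho$ with probability at most $C(N\rho^3)^{-1/2}$. Sum over $\rho=2^jTN^{-1/3}/2$, $j\ge0$.
\end{proof}

\section{Proof of results in Section \ref{sec:cusp}}\label{sec:S2}

The next lemma bounds the probability of a near tie at a single scale.

\begin{lemma}\label{lem:tie}
Suppose that Assumptions \ref{asu:regular} and \ref{asu:misspec}(a) hold. There is a constant $R_0>0$ with the following property. Let $0<r\le R\le R_0$, $\delta\ge\log N$ and $1\le\ell\le Nr$. The probability that there exist $\thx\in\Thx\cap B(\thr,R)$ and $\theta\in\Theta$ with
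\[
\|\theta-\thx\|\ge r\qquad\text{and}\qquad M(\theta)\ge M(\thx)-\delta
\]
is at most
\[
C\Big\{\delta\Big(\frac{\ell}{Nr}\Big)^{1/2}+\Big(\frac Rr\Big)^pe^{-\ell}+\frac1N\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: cells.}
Let $\gamma=1/(16C_0^3)$, and let $\theta_1,\ldots,\theta_J$ be a maximal $\gamma r$-separated subset of $B(\thr,R)$. Then $J\le C(R/r)^p\le CN^p$. Define
\[
B_j=B(\theta_j,\gamma r),\qquad O_j=\{\theta\in\Theta:\|\theta-\theta_j\|\ge r/2\},\qquad D_j=\max_{B_j}M-\max_{O_j}M .
\]
For small $R_0$, the cells $B_j$ lie in $\Theta$. They cover $B(\thr,R)$. On the event in the lemma, $\thx\in B_j$ for some $j$. Then $\theta\in O_j$, and so $0\le D_j\le\delta$. It suffices to bound $\sum_j\PP(0\le D_j\le\delta)$.

If $\|\theta_j-\theta_k\|\ge r$, then $B_k\subset O_j$ and $B_j\subset O_k$, so $D_j$ and $D_k$ cannot both be positive. A volume comparison gives
\begin{equation}\label{eq:overlap}
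\sum_{j=1}^J1(D_j>0)\le(1+2/\gamma)^p .
\end{equation}

\emph{Step 2: a tilt that favors one cell.}
Fix $j$, write $H=H(\theta_j,r)$, and define
\[
\chi(w)=\tau(w)\{2d_{\theta_j}(w)-1\}1(w\in H),\qquad\bar\chi=\chi-P\chi .
\]
Then $|\bar\chi|\le2$, $P|\bar\chi|\le Cr$ and $P\bar\chi^2\le Cr$. The function $\tau f$ is Lipschitz in $v$, and the two halves of the slab enter with opposite signs. Hence $|P\chi|\le Cr^2$.

For $\theta\in B_j$ and $\theta'\in O_j$, let $\phi=\tau(d_\theta-d_{\theta'})$. The identity $(2d_{\theta_j}-1)(d_{\theta_j}-d_\vartheta)=|d_{\theta_j}-d_\vartheta|$, valid for all $\vartheta$, gives
\[
P(\chi\phi)=P(\tau^21_H|d_{\theta_j}-d_{\theta'}|)-P(\tau^21_H|d_{\theta_j}-d_\theta|).
\]
The last term is at most $C_0\gamma r=r/(16C_0^2)$. To bound the first term, let $\theta''$ be the point at distance $r/2$ from $\theta_j$ on the segment from $\theta_j$ to $\theta'$. The set where $d_{\theta_j}\ne d_{\theta''}$ is contained both in $H$ and in the set where $d_{\theta_j}\ne d_{\theta'}$. On it, $|v-x^\T\thr|\le2R$, so $\tau^2\ge(\taub)^2-4C_0R$. We also have $|x^\T t|\ge(x^\T t)^2$ for unit vectors $t$. By $f\ge1/C_0$ and Assumption \ref{asu:misspec}(a), the first term is at least
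\[
\frac1{C_0}\E\big[|x_i^\T(\theta''-\theta_j)|\{(\taub_i)^2-4C_0R\}\big]\ge\frac r{2C_0}\Big(\frac1{C_0}-4C_0R\Big).
\]
Since $|P\chi\,P\phi|\le Cr^2$, for small $R_0$ we obtain
\begin{equation}\label{eq:drift}
P(\bar\chi\phi)\ge r/(8C_0^2)\qquad\text{for all }\theta\in B_j,\ \theta'\in O_j .
\end{equation}

\emph{Step 3: the tilt changes probabilities little.}
Let $\lambda_*=c_1(Nr\ell)^{-1/2}$, where $c_1$ is a small constant. Then $\lambda_*\le c_1/\ell$. For $0\le\lambda\le\lambda_*$, let $P_\lambda$ be the covariate law with density $1+\lambda\bar\chi$ relative to $P$. Let $\PP_\lambda$ be the law of $N$ independent draws from $P_\lambda$, with likelihood ratio $\Lambda=\prod_i\{1+\lambda\bar\chi(w_i)\}$. For $|t|\le2\ell$, Taylor's theorem gives $(1+\lambda\bar\chi)^t\le1+t\lambda\bar\chi+C\ell^2\lambda^2\bar\chi^2$. Hence
\[
\E\Lambda^t\le\exp(C\ell^2\lambda^2Nr)\le e^\ell
\]
if $c_1$ is small. Markov's inequality with $t=-\ell$ and with $t=\ell+1$ gives $\PP(\Lambda<e^{-2})\le e^{-\ell}$ and $\PP_\lambda(\Lambda>e^2)\le e^{-\ell}$. Thus, for every event $E$ determined by $W$,
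\begin{equation}\label{eq:contiguity}
\PP(E)\le e^2\PP_\lambda(E)+e^{-\ell},\qquad\PP_\lambda(E)\le e^2\PP(E)+e^{-\ell}.
\end{equation}

\emph{Step 4: a chain of samples.}
Let $\Delta=C_1\delta/(Nr)$, with $C_1$ chosen below, and let $L=\lfloor\lambda_*/\Delta\rfloor$. If $L=0$, then $\delta\{\ell/(Nr)\}^{1/2}>c_1/C_1$ and the lemma is trivial. Otherwise,
\begin{equation}\label{eq:L}
1/L\le2\Delta/\lambda_*\le C\delta\{\ell/(Nr)\}^{1/2}.
\end{equation}
Independently for each $i$, construct a Markov chain $w_i^{(0)},\ldots,w_i^{(L)}$ such that $w_i^{(l)}$ has law $P_{l\Delta}$ and consecutive states are maximally coupled. Consecutive states then differ with probability $\Delta P|\bar\chi|/2\le C\Delta r$. Let $D_j^{(l)}$ be the value of $D_j$ in the $l$th sample.

Fix $l<L$. For $\phi$ as in Step 2, the variables $\phi(w_i^{(l+1)})-\phi(w_i^{(l)})$ are i.i.d.\ and bounded by $2$. Their second moment is at most $C\Delta r$. By \eqref{eq:drift}, their mean is $\Delta P(\bar\chi\phi)\ge\Delta r/(8C_0^2)$. Apply Lemma \ref{lem:VC}, using $N\Delta r=C_1\delta$ and $\delta\ge\log N$. With probability at least $1-N^{-p-1}$, simultaneously for all $\theta\in B_j$ and $\theta'\in O_j$,
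\[
\sum_{i=1}^N\{\phi(w_i^{(l+1)})-\phi(w_i^{(l)})\}\ge\frac{C_1\delta}{8C_0^2}-C(C_1^{1/2}+1)\delta>\delta ,
\]
where $C$ does not depend on $C_1$ and we have taken $C_1$ large. Because
\[
D_j=\max_{\theta\in B_j}\min_{\theta'\in O_j}\{M(\theta)-M(\theta')\},
\]
this implies $D_j^{(l+1)}>D_j^{(l)}+\delta$.

Suppose that all $L$ increments exceed $\delta$. Then $0\le D_j^{(l)}\le\delta$ for at most one $l<L$, and in that case $D_j^{(L)}>0$. Taking expectations,
\[
\sum_{l=0}^{L-1}\PP_{l\Delta}(0\le D_j\le\delta)\le\PP_{L\Delta}(D_j>0)+L\,\PP(\text{some increment is at most }\delta).
\]
We have $L\le N$. Taking $A=p+2$ instead of $p+1$ in Lemma \ref{lem:VC}, which changes only $C$ and $C_1$, makes the last probability at most $N^{-p-1}$. Divide by $L$ and apply \eqref{eq:contiguity} to both sides:
\[
\PP(0\le D_j\le\delta)\le\frac{e^4}L\PP(D_j>0)+Ce^{-\ell}+CN^{-p-1}.
\]
Summing over $j$ and using \eqref{eq:overlap} and \eqref{eq:L} proves the lemma.
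\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cusp}]
Choose $T\ge1$ so that the event in Lemma \ref{lem:local}(b) has probability at least $1-\zeta/2$, and work on that event. Put $R=TN^{-1/3}$ and $r=\|\theta-\thx\|$.

If $r\ge R$, then $\|\theta-\thr\|\ge r/2\ge R/2$, and
\[
M(\thx)-M(\theta)\ge M(\thr)-M(\theta)\ge Nr^2/(8C_0).
\]
This is at least $c\Psi_N(r)$, because $(Nr)^{1/2}\le Nr^2$ for $r\ge N^{-1/3}$.

For smaller distances, let $\rho_j=2^{-j}R$ for $1\le j\le j_N$, where $j_N=O(\log N)$ is the first index with $\rho_j\le r_N$. Apply Lemma \ref{lem:tie} at the distance $\rho_j$, with
\[
\delta_j=\max\{\log N,\ c_2(N\rho_j)^{1/2}/j^2\},\qquad\ell_j=\ell_0+(p+1)j .
\]
Here $\ell_0\ge1$ and $c_2>0$ are constants. For large $N$, we have $\ell_j\le N\rho_j$, since $N\rho_j\ge(\log N)^5/2$. The sum of the resulting probability bounds is at most
\[
Cc_2\sum_{j\ge1}\frac{\ell_j^{1/2}}{j^2}+C\log N\sum_{j\le j_N}\Big(\frac{\ell_j}{N\rho_j}\Big)^{1/2}+Ce^{-\ell_0}\sum_{j\ge1}2^{pj}e^{-(p+1)j}+\frac{Cj_N}N .
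\]
Choose $\ell_0$ so that the third term is at most $\zeta/8$. Then choose $c_2$ so that the first term is at most $\zeta/8$. The second term is $O(1/\log N)$, and the fourth also tends to zero.

Thus, outside a further event of probability $\zeta/2$, whenever $\rho_j\le r\le2\rho_j$ we have
\[
M(\thx)-M(\theta)>c_2(Nr/2)^{1/2}/j^2 .
\]
Here $j\le\log_2(2R/r)\le C_T\log(3+N^{-1/3}/r)$. Moreover, for $r\le R$,
\[
Nr^2=(Nr)^{1/2}(N^{1/3}r)^{3/2}\le C_T(Nr)^{1/2}/\log^2(3+N^{-1/3}/r).
\]
These bounds prove the claim for $r_N\le r\le R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:isolation}]
Let $M_{-i}$ be the sum in \eqref{eq:M} without unit $i$, and define
\[
S_i=\{\theta\in\Theta:M_{-i}(\theta)\ge\max M_{-i}-2\}.
\]
Removing one unit changes any difference $M(\theta)-M(\theta')$ by at most one. Hence
\[
\{M\ge\max M-1\}\subset S_i\subset\{M\ge\max M-3\}.
\]
Let $G_i$ be the event that $S_i$ has diameter at most $2r_N$, that $S_i\subset B(\thr,N^{-1/4})$, and that every slab $H(\theta,2r_N)$ with $\theta\in\Theta$ contains at most $C(\log N)^5$ units other than $i$. This event does not depend on $w_i$. By \eqref{eq:Psi}, $\Psi_N(r)\ge(\log N)^{1/2}$ for $r\ge r_N$. Theorem \ref{thm:cusp} and Lemma \ref{lem:local} therefore give $\PP(\bigcap_iG_i)\to1$.

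Fix the covariates of the other units such that $G_i$ holds, and pick $\theta^\circ\in S_i$. The rules in $S_i$ agree outside $H(\theta^\circ,2r_N)$. By Sauer's lemma, $M_{-i}$ takes at most $C(\log N)^{5p}$ values on $S_i$. The symmetric set
\[
\mathcal V_i=\{M_{-i}(\theta)-M_{-i}(\theta'):\theta,\theta'\in S_i\}
\]
therefore has at most $C(\log N)^{10p}$ elements.

Suppose that two rules within $N^{-\kappa}$ of the maximum of $M$ disagree at unit $i$. Both belong to $S_i$. Hence $w_i\in H(\theta^\circ,2r_N)$, and $\tau(w_i)$ is within $N^{-\kappa}$ of $\mathcal V_i$. On that slab, $|\tau(w_i)-\taub_i|\le CN^{-1/4}$. Now $\taub_i$ is a function of $u_i$, and given $u_i$ the slab has probability at most $4C_0r_N$. By Assumption \ref{asu:misspec}(b), the conditional probability of such a disagreement is at most
\[
Cr_N(\log N)^{10p}(N^{-\kappa}+N^{-1/4})^a .
\]
The sum over $i$ is $C(\log N)^{10p+5}(N^{-\kappa}+N^{-1/4})^a$, which tends to zero.
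\end{proof}

\section{Proof of results in Section \ref{sec:recovery}}\label{sec:S3}

\subsection{The upper bound}

Write $\nu=\hat\tau-\tau$ and $\eta=b^a$. Because $n\ge N^{1/2}$, $\eta$ is at most a fixed negative power of $N$. By construction, $|\hat\tau|\le1$.

\begin{lemma}\label{lem:pilot}
Under Assumption \ref{asu:regular}, with probability tending to one, for every $u\in\mathcal U$ the function $\nu(\cdot,u)$ on $[-3/2,3/2]$ has supremum norm at most $C\eta$ and $C^s$ norm at most $C$.
\end{lemma}

\begin{proof}
Let $\mu(u)=\PP(\|u_i-u\|\le b)\ge b^q/C_0$. For $j=0,1$, define
\[
\hat F_j(v,u)=\frac1{mb\mu(u)}\sum_{i\le m}g_i^jK_0\{(v-v_i)/b\}1(\|u_i-u\|\le b),\qquad F_j=\E\hat F_j .
\]
Then $\hat\tau=\hat F_1/\hat F_0$. For large $N$ and $|v|\le3/2$, the function $F_j(\cdot,u)$ is an average of translates of the functions $\tau(\cdot,u')^jf(\cdot\mid u')$. Its $C^s$ norm is therefore bounded, and $F_0\ge1/C_0$. The ratio $F_1/F_0$ is a weighted average of $\tau(v',u')$ over $|v'-v|\le b$ and $\|u'-u\|\le b$. Hence $|F_1/F_0-\tau|\le Cb^a$.

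By Lemma \ref{lem:VC}, with probability tending to one, the averages of $g_i^j1(v_i\le t)1(\|u_i-u\|\le b)$ over $i\le m$ are within $n^{-1/5}$ of their means, uniformly in $t$ and $u$. Integration by parts then gives, for $0\le l\le\lceil s\rceil$,
\[
|\partial_v^l(\hat F_j-F_j)|\le Cb^{-l-1-q}n^{-1/5}\le Cb ,
\]
because $b^{s+q+3}=n^{-1/8}$. Products, and reciprocals of functions bounded away from zero, preserve bounds on the $C^s$ norm. Both claims follow.
\end{proof}

\begin{lemma}\label{lem:error}
Suppose that Assumption \ref{asu:regular} holds, and let $\mathcal E=\tilde M-M$. With probability tending to one, for all $\theta,\theta'\in\Theta$ and $r=\|\theta-\theta'\|$,
\begin{equation}\label{eq:error}
|\mathcal E(\theta)-\mathcal E(\theta')|\le C\eta\{(Nr\log N)^{1/2}+\log N\}+\Xi N\eps_nr ,
\end{equation}
with $\Xi=C(\log N)^{1/2}$. For $\theta,\theta'\in B(\thr,h)$, the bound also holds with a random $\Xi=O_\PP(1)$.
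\end{lemma}

\begin{proof}
Condition on the first $m$ units, assuming the conclusions of Lemma \ref{lem:pilot} and of Lemma \ref{lem:local}(a) with $N'=m$. Let $P'$ be the empirical law of the units $m+1,\ldots,n$. Since $P\{(g-\hat\tau)d_{\theta,h}\}=-P(\nu d_{\theta,h})$, we have $\mathcal E=\mathcal E_1+N\mathcal E_2+N\mathcal E_3$, where
\begin{align*}
\mathcal E_1(\theta)&=\sum_{i=1}^N\{\nu(w_i)d_\theta(w_i)-P(\nu d_\theta)\},\\
\mathcal E_2(\theta)&=P\{\nu(d_\theta-d_{\theta,h})\},\\
\mathcal E_3(\theta)&=(P'-P)\{(g-\hat\tau)d_{\theta,h}\}.
\end{align*}
Increments in $\theta$ involve only $|v|\le1+h\le3/2$.

The function $\nu(d_\theta-d_{\theta'})$ is bounded by $C\eta$ and has second moment at most $C\eta^2r$. Apply Lemma \ref{lem:VC} at each dyadic $r\in[1/N,2]$. The units $i>m$ then contribute at most the first term in \eqref{eq:error} to the increment of $\mathcal E_1$. The units $i\le m$ contribute at most $C\eta(mr+\log N)$, and $mr\le C(Nr)^{1/2}$.

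Next, let $\psi(v,u)=\nu(v,u)f(v\mid u)$, which has bounded $C^s$ norm in $v$. Then
\[
\nabla\mathcal E_2(\theta)=P\Big[x\int K(t)\{\psi(x^\T\theta+ht,u)-\psi(x^\T\theta,u)\}\,\mathrm dt\Big].
\]
By Taylor's theorem and the vanishing moments of $K$, its norm is at most $Ch^s=C\eps_n$.

Finally,
\[
\nabla\mathcal E_3(\theta)=-(P'-P)\big[(g-\hat\tau)\,x\,h^{-1}K\{(v-x^\T\theta)/h\}\big].
\]
The coordinates of the function in brackets are bounded by $C/h$ and have second moments at most $C/h$. Since $(nh)^{-1/2}=\eps_n$, Lemma \ref{lem:VC} gives $\sup_\Theta\|\nabla\mathcal E_3\|\le C\eps_n(\log N)^{1/2}$ with probability tending to one.

For the local bound, consider $t\mapsto\nabla\mathcal E_3(\thr+ht)$ on the unit ball. Each of its partial derivatives of order at most $p$ is a centered average of the same form, with $K$ replaced by a derivative of $K$ and $x$ by a product of its coordinates. Each therefore has second moment at most $C/(nh)$. Sobolev's inequality bounds the supremum by the $L_2$ norms of these derivatives. Hence $\E\sup_{B(\thr,h)}\|\nabla\mathcal E_3\|^2\le C\eps_n^2$, conditionally on the first $m$ units. Integrating the gradients along the segment from $\theta$ to $\theta'$ proves both claims.
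\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $\zeta>0$, and work on the events in Theorem \ref{thm:cusp} and Lemma \ref{lem:error}. Take any $\thx\in\Thx$, and let $r=\|\tilde\theta-\thx\|$. By the definition of $\tilde\theta$,
\begin{equation}\label{eq:basic}
M(\thx)-M(\tilde\theta)\le N^{-1}+C\eta\{(Nr\log N)^{1/2}+\log N\}+\Xi N\eps_nr .
\end{equation}
If $r\ge r_N$, the left side is at least $c_\zeta\Psi_N(r)$. By the first inequality in \eqref{eq:Psi} and $\eta(\log N)^3\to0$, the first two terms on the right then sum to at most $c_\zeta\Psi_N(r)/2$ for large $N$. The second inequality in \eqref{eq:Psi} now gives the dichotomy
\begin{equation}\label{eq:dichotomy}
r<r_N\qquad\text{or}\qquad r+N^{-1/3}\le C_\zeta\Xi\eps_n .
\end{equation}

First use $\Xi=C(\log N)^{1/2}$. Since $s>1$, both $\eps_n(\log N)^{1/2}$ and $N^{-1/3}$ are $o(h)$. By \eqref{eq:dichotomy} and Lemma \ref{lem:local}(b), the point $\tilde\theta$ and the set $\Thx$ lie in $B(\thr,h)$, outside an event of vanishing probability. Thus \eqref{eq:dichotomy} also holds with $\Xi=O_\PP(1)$.

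Because $\zeta$ is arbitrary and $r_N=o(\eps_n)$, we obtain $r=O_\PP(\eps_n)$. Lemma \ref{lem:local}(a) gives $\Err(\tilde d)\le C(Nr+\log N)$, which proves (a).

If $N^{1/3}\eps_n\to0$, the second alternative in \eqref{eq:dichotomy} has vanishing probability. This proves (b).

Finally, insert $r\le r_N$ and $\Xi=C(\log N)^{1/2}$ in \eqref{eq:basic}. With probability tending to one,
\[
\max_\Theta M-M(\tilde\theta)\le N^{-1}+C\eta(\log N)^3+C\eps_n(\log N)^6\le N^{-\kappa}
\]
for a fixed $\kappa>0$. Theorem \ref{thm:isolation} proves (c).
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The laws.}
Let $v_i$ be uniform on $[-2,2]$. Independently, let $x_i$ be uniform on $[-p^{-1/2},p^{-1/2}]^p$, and set the other coordinates of $u_i$ to zero. Write $x_{(1)}$ for the first coordinate of $x$ and $e_1$ for the first unit vector. Let $\varphi:\R\to[0,1]$ be infinitely differentiable, equal to one on $[-1,1]$ and zero outside $[-3,3]$, with $|\varphi'|\le1$. For $0<t\le1/2$, put $h_t=2t^{1/s}$ and
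\[
\rho_t(v,x)=v-tx_{(1)}\varphi(v/h_t),\qquad\rho_0(v,x)=v .
\]
For $\omega\in\{0,1\}$, let $P_{t,\omega}$ be the law under which $g_i\in\{-1,1\}$ has conditional mean
\[
\tau_{t,\omega}(w)=\{\rho_t(v,x)+\omega|x_{(1)}|\}/8\in[-1/2,1/2].
\]

The $C^s$ norm of $\tau_{t,\omega}$ in $v$ and its Lipschitz constant in $u$ are bounded uniformly in $t$. The function $\rho_t(\cdot,x)$ vanishes at $v=tx_{(1)}$ and has derivative at least $1/2$. By symmetry, $P(|x_{(1)}|x)=0$. Hence
\[
Q(te_1)-Q(\theta)=\frac1{32}P\int_{tx_{(1)}}^{x^\T\theta}\rho_t(v,x)\,\mathrm dv\ge\frac1{128}P\{x^\T(\theta-te_1)\}^2=\frac{\|\theta-te_1\|^2}{384p}.
\]
Thus $\thr=te_1$, and the boundary effect is $\omega|x_{(1)}|/8$. For large $C_0$, it follows that $P_{t,1}\in\mathcal P$ and $P_{t,0}\in\mathcal P_0$ for all $0\le t\le1/2$.

\emph{Testing.}
Let $t=T\eps_n$ for a constant $T\ge1$, and compare $P_{0,\omega}$ with $P_{t,\omega}$. They give the same law to $W$. Given $W$, the Kullback--Leibler divergence between the two laws of $(g_1,\ldots,g_n)$ is at most $t^2\sum_{i\le n}1(|v_i|\le3h_t)$. Its expectation is at most $3nt^{2+1/s}=3T^{2+1/s}$. With probability at least $3/4$, it is therefore at most $C_T=12T^{2+1/s}$. For such $W$, the two conditional error probabilities of any test sum to at least $e^{-C_T}/2$ \citep[Section 2.4]{Tsybakov2009}. Taking $\omega=1$ and $T=1$ proves (c), because the two values of $\thr$ are at distance $\eps_n$.

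\emph{Separation of the optimal decisions.}
The number of units on which $d_0$ and $d_{te_1}$ disagree is binomial with mean $Nt/(8p^{1/2})$. It exceeds half its mean with probability tending to one.

If $\omega=0$, the sign of $\tau_{t,0}$ is that of $v-tx_{(1)}$. The optimal decisions under the two laws are then almost surely those of $d_0$ and $d_{te_1}$. We take $T=1$.

If $\omega=1$ and $n\le\bar Cn^*$, then $\eps_n\ge cN^{-1/3}$, with $c$ depending on $\bar C$. Fix a small $\gamma>0$. By Lemma \ref{lem:local}(b), we can choose $T$ so that, with probability at least $7/8$, the two sets $\Thx$ lie in $B(0,\gamma t)$ and $B(te_1,\gamma t)$, respectively. By Lemma \ref{lem:local}(a), moving within these balls changes at most $C(N\gamma t+\log N)$ decisions. We choose $\gamma$ so that this is at most $Nt/(64p^{1/2})$ for large $N$.

In both cases, with probability at least $3/4$, every optimal assignment under one law differs from every optimal assignment under the other in at least $Nt/(32p^{1/2})$ units. For such $W$, no vector of decisions has $\Err<Nt/(64p^{1/2})$ under both laws. Any procedure therefore defines a test between them. Separation and the bound on the divergence hold together with probability at least $1/2$. Under one of the two laws, then,
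\[
\PP\{\Err(\hat d)\ge Nt/(64p^{1/2})\}\ge e^{-C_T}/8 .
\]
This proves (a) and (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
If $n/n^*\to\infty$, then $s>1$, because $n\le N$. Theorem \ref{thm:upper}(c) then applies. Otherwise, $n/n^*$ is bounded along a subsequence, and Theorem \ref{thm:lower}(a) applies along it.
\end{proof}

\section{Proof of results in Section \ref{sec:design}}\label{sec:S4}

\begin{proof}[Proof of Proposition \ref{prop:failure}]
Here $Q(0)-Q(\theta)=\theta^2/64$ and $\taub_i=u_{i2}/8$, so the assumptions hold. Define
\[
A_N(t)=N^{-1/3}\{M(tN^{-1/3})-M(0)\},\qquad
V_N(t)=\frac{N^{-1/3}}2\sum_{i=1}^N\xi_i\{d_{tN^{-1/3}}(w_i)-d_0(w_i)\}.
\]
Then $N^{1/3}\Thx$ is the set of maximizers of $A_N$, and $N^{1/3}\hat\theta$ maximizes $A_N+V_N$. By the functional limit theorem of \citet{KimPollard1990}, $A_N$ converges weakly, in the uniform norm on compact sets, to $A(t)=\sigma_1\mathbb B(t)-t^2/64$. Here $\sigma_1>0$ and $\mathbb B$ is a two-sided Brownian motion. Given $W$, the process $V_N$ is a rescaled simple random walk, under a time change that converges in probability to a linear function, uniformly on compact sets. By Donsker's theorem, its conditional law converges in probability to that of $\sigma_2\mathbb B$, with $\sigma_2>0$.

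Fix $\bar t>2$, and consider the conditions
\[
\sup_{[-1,\bar t+1]}A<\tfrac12,\qquad\inf_{[0,\bar t]}A>-\tfrac12,\qquad\sup_{t\notin(-1,\bar t+1)}A(t)<0 .
\]
They hold together with positive probability. Indeed, by the support theorem for Brownian motion, the first two conditions and $\max\{A(-1),A(\bar t+1)\}<-1$ hold with positive probability. The increments beyond these two points are independent of that event and have negative drift, so they stay below $1/2$ with positive probability.

Apply the portmanteau theorem on a large compact interval and Lemma \ref{lem:local}(b) outside it. The three conditions then hold for $A_N$ with probability bounded away from zero. By Theorem \ref{thm:cusp}, we may also require that $N^{1/3}\Thx$ have diameter at most one. Consider such $W$, and let $t_N$ be a maximizer of $A_N$. Since $A_N(0)=0$, we have $t_N\in[-1,\bar t+1]$. Also $A_N\ge\max A_N-1$ on $[0,\bar t]$.

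If the interval in the proposition meets $\Thx$, then $|N^{1/3}\hat\theta-t_N|\le z+1$. This implies
\[
\sup_{|t-t_N|\le z+1}V_N(t)\ge\sup_{[0,\bar t]}V_N-1 .
\]
The interval $[0,\bar t]$ contains $t_N+[1,\bar t/2]$ or $t_N-[1,\bar t/2]$. Moreover, $t_N$ is determined by $W$ and lies in a fixed compact set. By the conditional convergence of $V_N$ and the stationarity and symmetry of Brownian increments, the conditional probability of the last display is at most
\[
\PP\Big\{\sup_{|t|\le z+1}\sigma_2\mathbb B(t)\ge\sup_{1\le t\le\bar t/2}\sigma_2\mathbb B(t)-1\Big\}+o_\PP(1).
\]
The Brownian probability tends to zero as $\bar t\to\infty$. Choosing $\bar t$ so that it is less than $\zeta/2$ proves the proposition.
\end{proof}

\end{document}
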